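# Calibrating Arbitrary Goodness-of-fit Statistics for Generalized Functional Linear Models via Reversible Resampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Checking a generalized functional linear model (GFLM) requires a null distribution that depends on an infinite-dimensional slope. Existing tests derive it separately for each statistic. This paper gives one resampling procedure that calibrates all statistics. It redraws the responses one at a time in a randomized gradient pass. We bound, in finite samples, the total variation distance between the data with their copies and an exchangeable array.

For bounded exponential-family responses, such as binary ones, and for normal responses with known variance, the bound tends to zero for every fixed square-integrable slope in two settings. In the first, the link is known, smooth and increasing (for example logit or probit), and the predictor is square integrable with projections of bounded kurtosis. In the second, the link is smooth but unknown, the predictor is Gaussian, and the response is correlated with the index. Neither setting needs smoothness of the slope or a rate of eigenvalue decay.

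In both settings, linear statistics attain the semiparametric power envelope as the number of copies grows. A projection-averaging test then has nontrivial power against every root-$n$ alternative outside the tangent space of the model. A screening step adds consistency against fixed alternatives that are separated from the model in the projection metric.

**Keywords:** Generalized functional linear models; Model checking; Unknown link; Exchangeability; Projection averaging

## 1. Introduction

Many studies relate a scalar outcome to a curve recorded on each subject. A standard tool is the GFLM of James (2002) and Müller and Stadtmüller (2005),
$$
\mathbb E\{Y\mid X\}=F\Big(\alpha_0+\int_0^1X(t)\beta_0(t)\,dt\Big). \tag{1}
$$
Here $X$ takes values in $L^2[0,1]$, and $Y$ given $X$ follows a one-parameter exponential family. The slope can be estimated by regularization (Shang and Cheng, 2015), but in general not at the root-$n$ rate. From i.i.d. observations $(X_i,Y_i)$, $i\le n$, we test
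$$
H_0:\ \text{(1) holds for some }\alpha_0\in\mathbb R\text{ and }\beta_0\in L^2[0,1].
$$
The link $F$ may be given. It may also be left unspecified, in which case $H_0$ is the functional single-index model.

For finite-dimensional predictors, omnibus tests can be built from residual-marked processes (Stute, 1997) and their averages over projections (Escanciano, 2006). García-Portugués et al. (2014) and Cuesta-Albertos et al. (2019) adapted this approach to the functional linear model.

Chen et al. (2025), the starting point of this paper, proposed a projection-averaging $U$-statistic for (1) with a known link. Their theory assumes a Sobolev slope and an eigensystem with polynomial growth. They compute critical values by two bootstrap schemes, for which no validity result is stated, and they leave the unknown link as an open direction. Orthogonalized tests (Janková et al., 2020; Escanciano, 2026) remove the effect of estimation under rate conditions, but only for specially constructed statistics.

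Conditioning on a sufficient statistic calibrates any statistic. Lockhart (2012) gives limit theory for such tests in fixed dimension. In logistic regression, however, the sufficient statistic typically determines all the responses. Barber and Janson (2022) therefore condition on a noisy, approximately sufficient statistic. Their method was extended by Zhu and Barber (2023), Xie and Huang (2025) and Bhaduri et al. (2025). These papers are the closest to ours in method. They treat finite-dimensional parameters and bound the level. To our knowledge they assess power by simulation, and in models like ours their copies come from a Markov chain whose mixing is not analyzed.

We construct copies by visiting each response twice, with no mixing requirement. The results are as follows.

1. For every statistic and sample size, the level exceeds its nominal value by at most an explicit quantity, provided the variance function is bounded (Theorem 1).
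2. This quantity tends to zero for every square-integrable slope. Weighted sums of the copies agree with those of the data along the tangent space of the model. Orthogonally to it, they agree with those of a new sample from the true distribution (Theorem 2).
3. Consequently, as the number of copies grows, linear statistics are efficient and a projection-averaging statistic has root-$n$ power outside the tangent space (Theorem 3).

Items 2 and 3 cover bounded responses and normal responses with known variance. They hold for a known smooth increasing link under moment conditions on $X$. They also hold for an unknown smooth link when $X$ is Gaussian and $Y$ is correlated with the index. This answers the unknown-link question of Chen et al. (2025) for that class of models.

Several ingredients are borrowed. Noisy conditioning comes from Barber and Janson (2022), and generating all copies from a common hub comes from Besag and Clifford (1989). Our auxiliary variable resembles the demon of Creutz (1983) and the Gaussian fixed point walk of Liu et al. (2022). The power proof uses an independence property like that of Burke (1956), and forward and backward martingales as in Lyons and Zheng (1988). The main new step is a dimension-free inequality for a single pass (Proposition 1).

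Section 2 constructs the test, Section 3 states its properties, and Section 4 describes the computation. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Testing the model by reversible resampling

### 2.1. The resampling idea and test statistic

Let $P_\eta(dy)=\exp\{y\eta-\psi(\eta)\}\nu(dy)$, where $\nu$ is a known probability measure. Suppose that $Y$ given $X$ has law $P_{\eta(X)}$, with mean $\mu=\psi'(\eta)$ and variance $V=\psi''(\eta)$. Put
$$
Z=(1,X)\in\mathcal H=\mathbb R\times L^2[0,1],\quad \theta=(\alpha_0,\beta_0),\quad U=\langle\theta,Z\rangle,\quad G=(\psi')^{-1}\circ F .
$$
Then $H_0$ says that $\eta=G(U)$.

**Assumption 1.** The function $\psi$ is finite on $\mathbb R$, with $0<\psi''\le\bar V$ and $|\psi'''|\le C_0\psi''$.

This holds when $\nu$ is normal, or is nondegenerate with bounded support.

A *pilot* consists of a set $\mathcal A$ of active predictor values, a fitted natural parameter $\tilde\eta$ on $\mathcal A$, and a map $v$ into a separable Hilbert space, with $v=0$ outside $\mathcal A$. It defines the working model $\eta=\tilde\eta+\langle\vartheta,v\rangle$ on $\mathcal A$. We write $W\sim N(\vartheta,I)$ when the coordinates of $W-\vartheta$ in an orthonormal basis are i.i.d. standard normal. Only inner products with $W$ are used, and these are well defined.

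A *pass* starts from $W\sim N(0,I)$ and visits the observations in turn. It leaves inactive observations unchanged. At an active observation $(x,y)$ it replaces $y$ by a draw from
$$
q(dy^*)\propto\exp\Big[y^*\{\tilde\eta(x)+\langle v(x),W\rangle\}-\tfrac12\|v(x)\|^2(y^*-y)^2\Big]\nu(dy^*), \tag{2}
$$
and replaces $W$ by $W^*=W+(y-y^*)v(x)$. This is a stochastic gradient step for the working likelihood, with a sampled response in place of the fitted mean.

**Lemma 1.** *Fix $x\in\mathcal A$ and any $\vartheta$. If $Y\sim P_{\tilde\eta(x)+\langle\vartheta,v(x)\rangle}$ and $W\sim N(\vartheta,I)$ are independent, then $(Y,W)$ and $(Y^*,W^*)$ form an exchangeable pair.*

The step does not involve $\vartheta$, which enters only through the initial law of $W$. The next result measures how much of the input survives a pass.

**Proposition 1.** *Let Assumption 1 hold. Apply a pass with a nonrandom pilot to $m$ i.i.d. observations. Suppose that $\eta=\tilde\eta+\langle\vartheta,v\rangle$ on $\mathcal A$ and that the pass starts from an independent $W\sim N(\vartheta,I)$.*

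*One can construct $Y_1',\dots,Y_m'$ which, given the input, are independent with laws $P_{\eta(X_i)}$ and have the following property. If $g$ is square integrable and vanishes outside $\mathcal A\cap\{\|v\|\le\sigma\}$, where $\sigma\le\sigma_0$, then*
$$
\mathbb E\Big\{\frac1{\sqrt m}\sum_{i=1}^m g(X_i)(Y_i^*-Y_i')\Big\}^2\le C\Big[\sqrt\sigma\,\mathbb Eg^2+m\|\mathbb E(Vgv)\|^2+m\,\mathbb E\big\{|g(X_1)g(X_2)|\,|\langle v(X_1),v(X_2)\rangle|^5\big\}\Big]. \tag{3}
$$
*The constants $C$ and $\sigma_0>0$ depend only on $\bar V$.*

Split the indices into blocks $I_1,I_2$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. The operation $K_k$ fits a pilot to the current data outside $I_k$, and then makes a pass through $I_k$ in increasing order with a new $W$. The operation $K_k^*$ does the same in decreasing order.

Apply $K_1$ and then $K_2$ to the observed response vector $Y^{(0)}$, and call the result the *hub*. Independently for $b=1,\dots,B$, apply $K_2^*$ and then $K_1^*$ to the hub to obtain the copy $Y^{(b)}$.

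Let $T^{(b)}$ be the value of a statistic at $Y^{(b)}$. The statistic may also depend on the predictors and on the unordered collection $\{Y^{(0)},\dots,Y^{(B)}\}$. Define
$$
\hat p=\frac{1+\#\{b\ge1:T^{(b)}\ge T^{(0)}\}}{B+1}. \tag{4}
$$

For an omnibus test, let $\bar Y_i$ be the average of $Y_i^{(0)},\dots,Y_i^{(B)}$. Let $\chi_\gamma(X)=I(\langle\gamma,Z\rangle\le0)$, where $\gamma$ has law $\mathcal N=N(0,I)$. We use
$$
\begin{aligned}
T_n^{(b)}&=\int\Big\{\frac1{\sqrt n}\sum_i(Y_i^{(b)}-\bar Y_i)\chi_\gamma(X_i)\Big\}^2\mathcal N(d\gamma)\\
&=\frac1n\sum_{i,j}(Y_i^{(b)}-\bar Y_i)(Y_j^{(b)}-\bar Y_j)\Big\{\frac12-\frac{\operatorname{Ang}(Z_i,Z_j)}{2\pi}\Big\},
\end{aligned} \tag{5}
$$
where $\operatorname{Ang}$ is the angle in $\mathcal H$. This is the projection average of Escanciano (2006) and Chen et al. (2025) with a Gaussian threshold. Its kernel is the arc-cosine kernel of Cho and Saul (2009).

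### 2.2. Estimation of the pilot

We work under either of the following two assumptions.

**Assumption 2 (known link).** $G$ is known and twice continuously differentiable, with $G'>0$ and $G''$ bounded. Moreover, $\mathbb E\|X\|^2<\infty$, and for some $M$,
$$
\mathbb E\langle\zeta,Z\rangle^4\le M\{\mathbb E\langle\zeta,Z\rangle^2\}^2\quad\text{for all }\zeta\in\mathcal H. \tag{6}
$$

**Assumption 3 (unknown link).** $G$ is unknown and has bounded derivatives of orders one to three. The predictor $X$ is a Gaussian element of $L^2[0,1]$, with unknown mean and covariance, and $\operatorname{Cov}(Y,U)\ne0$.

Condition (6) is essentially the fourth-moment condition of Chen et al. (2025). Gaussian predictors satisfy it with $M=3$.

The covariance condition in Assumption 3 holds when $G$ is monotone and nonconstant and $U$ is nondegenerate. Under that assumption an affine change of $U$ can be absorbed into $G$. We use this to make $U$ the least squares predictor of $Y$ from the index. Since $\mathbb E(Z\mid U)$ is affine, it follows that $\mathbb E\{(Y-U)Z\}=0$, as in Brillinger (1983).

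Put $\lambda=n^{-1/2}$. From $m$ observations of the other block, let $\tilde\theta$ solve
$$
\frac1m\sum_i\{Y_i-F_0(\langle\tilde\theta,Z_i\rangle)\}Z_i=\lambda\tilde\theta, \tag{7}
$$
and rescale it to norm $\log n$ if its norm is larger. Equation (7) is the stationarity condition of a strongly convex problem. Set
$$
\tilde U=\langle\tilde\theta,Z\rangle,\qquad\hat\Gamma=\frac1m\sum_iZ_i\otimes Z_i,\qquad A=\lambda(\hat\Gamma+\lambda)^{-1}.
$$

*Known link.* Use the whole other block, with $F_0=F$. All observations are active, and
$$
\tilde\eta=G(\tilde U),\qquad s=G'(\tilde U),\qquad v=sA^{1/2}Z .
$$

*Unknown link.* Use half of the other block in (7), with $F_0(u)=u$. Put $h=n^{-2/7}$ and $L_n=(\log n)^{1/4}$. Consider the grid points $t_j=jh$ with $|t_j|\le L_n$, and the bins $J_j=[t_j-h/2,t_j+h/2)$.

On the remaining half, fit a quadratic in $\tilde U$ by least squares to the observations with $|\tilde U-t_j|\le n^{-1/7}$. Let $\hat F_j$ and $\hat F_j'$ be its value and slope at $t_j$. Set $\hat G_j=(\psi')^{-1}(\hat F_j)$ and $\hat G_j'=\hat F_j'/\psi''(\hat G_j)$. Replace either by zero if it is undefined or exceeds $\log n$ in absolute value.

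The active set is $\{\tilde U\in\bigcup_jJ_j\}$. For $\tilde U\in J_j$, put
$$
\tilde\eta=\hat G_j+\hat G_j'(\tilde U-t_j),\qquad s=\hat G_j',\qquad v=\big(sA^{1/2}Z,\ n^{-1/8}R\big).
$$
The vector $R$ has two coordinates per bin. They equal $(1,(\tilde U-t_j)/h)$ for bin $j$ and zero for the other bins.

Let $\kappa_j$ be the positive eigenvalues of $\Gamma=\mathbb E(Z\otimes Z)$, and let $\theta_j$ be the corresponding coordinates of $\theta$. We may take $\theta\perp\ker\Gamma$. By dominated convergence,
$$
r_n^2=\sum_j\frac{\kappa_j+\theta_j^2}{1+\sqrt n\,\kappa_j}\longrightarrow0 .
$$
Below, $\|\cdot\|_2$ is the $L^2$ norm over a new predictor, with the pilot held fixed.

**Lemma 2.** *Under $H_0$, Assumption 1, and either Assumption 2 or 3,*
$$
\|\tilde\theta-\theta\|^2+\sqrt n\,\|\tilde U-U\|_2^2=O_P(r_n^2).
$$

Lundborg et al. (2022) use a similar property of ridge regression, which also rests on summability of the eigenvalues.

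## 3. Finite-sample and asymptotic properties

For the pilot fitted to the observed data outside $I_k$, define
$$
\Delta_k^2=\min_\vartheta\Big[\|\vartheta\|^2+\bar V\sum_{i\in I_k:\,X_i\in\mathcal A}\{\eta(X_i)-\tilde\eta(X_i)-\langle\vartheta,v(X_i)\rangle\}^2\Big],
$$
and let $\varepsilon_n=\sum_{k=1}^2\mathbb E\{\min(1,\Delta_k)\mid X_1,\dots,X_n\}$.

**Theorem 1.** *Let Assumption 1 hold, and let $n$, $B$, the function $\eta$ and the rule for fitting pilots be arbitrary. Given the predictors, the law of $(Y^{(0)},\dots,Y^{(B)})$ is within total variation distance $\varepsilon_n$ of an exchangeable law. Hence, for every statistic and every $\alpha\in(0,1)$,*
$$
P(\hat p\le\alpha\mid X_1,\dots,X_n)\le\alpha+\varepsilon_n .
$$

**Remark 1.** The bound does not depend on $B$. It applies to the statistic of Chen et al. (2025) with any estimator, and to statistics trained or selected on the responses, provided the training is repeated on each copy. The choice $v=0$ samples from the fitted model. Then $\Delta_k^2$ is an unnormalized prediction error, and the bound is uninformative.

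From now on we use the pilots of Section 2.2. Let $L_V^2$ be the space of functions of $X$ with inner product $\langle f,g\rangle_V=\mathbb E(Vfg)$. The *tangent space* $\mathcal T$ is the closure in $L^2_V$ of the functions
$$
G'(U)\langle\zeta,Z\rangle+k(U),\qquad\zeta\in\mathcal H, \tag{8}
$$
where $k=0$ for a known link and $k\in C_c^\infty(\mathbb R)$ for an unknown link. Let $\Pi$ be the projection on $\mathcal T$, and write
$$
g^\perp=g-\Pi g,\qquad S_n(g,y)=n^{-1/2}\sum_ig(X_i)\{y_i-\mu(X_i)\}.
$$

**Theorem 2.** *Suppose that $H_0$, Assumption 1, and either Assumption 2 or 3 hold.*

*(a) $\mathbb E\varepsilon_n\to0$. Under Assumption 2, $\Delta_k=O_P(r_n)$.*

*(b) Fix $B$. One can construct vectors $Y'^{(1)},\dots,Y'^{(B)}$ such that $Y^{(0)},Y'^{(1)},\dots,Y'^{(B)}$ are i.i.d. given the predictors, and for every $g\in L_V^2$ and $1\le b\le B$,*
$$
S_n(g,Y^{(b)})=S_n(\Pi g,Y^{(0)})+S_n(g^\perp,Y'^{(b)})+o_P(1). \tag{9}
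$$

The first term in (9) is common to the data and all the copies. It therefore cancels when they are compared, and $\Pi g$ never has to be estimated.

We turn to local alternatives. They keep the law of $X$ fixed and have natural parameters $\eta_n$ satisfying
$$
\|\sqrt n(\eta_n-\eta)-a\|_2\to0, \tag{10}
$$
where $\eta$ satisfies $H_0$ and $\|a\|_2<\infty$. The *limiting power* is obtained from $P(\hat p\le\alpha)$ by taking the upper or lower limit as $n\to\infty$ and then letting $B\to\infty$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 3.** *Suppose that $\eta$ satisfies the conditions of Theorem 2, that $\mathcal T\ne L_V^2$, and that (10) holds.*

*(a) Let $\mathbb G$ be the centered Gaussian element of $L^2(\mathcal N)$ with covariance $\langle\chi_\gamma^\perp,\chi_{\gamma'}^\perp\rangle_V$, and let $\delta(\gamma)=\langle\chi_\gamma,a^\perp\rangle_V$. The test based on (5) has limiting power*
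$$
P(\|\mathbb G+\delta\|^2>c_\alpha),
$$
*where $c_\alpha$ is the upper $\alpha$ quantile of $\|\mathbb G\|^2$. This equals $\alpha$ if $a\in\mathcal T$ and exceeds $\alpha$ otherwise.*

*(b) If $g\in L^2_V$ and $g^\perp\ne0$, the statistic $T^{(b)}=\sum_ig(X_i)Y_i^{(b)}$ has limiting power*
$$
\Phi\big(\langle g^\perp,a\rangle_V/\|g^\perp\|_V-z_\alpha\big).
$$
*For $g=a\notin\mathcal T$ this is $\Phi(\|a^\perp\|_V-z_\alpha)$.*

*(c) Consider any test with asymptotic level $\alpha$ along all null sequences $(\theta+\zeta/\sqrt n,\ G+k/\sqrt n)$, with $\zeta,k$ as in (8). Its asymptotic power against (10) is at most $\Phi(\|a^\perp\|_V-z_\alpha)$.*

For fixed alternatives we add a screening step, following the power enhancement principle of Fan et al. (2015). With the pilot fitted to the observed data in $I_2$, let
$$
Q_n=\Big\|\frac1{|I_1|}\sum_{i\in I_1:\,X_i\in\mathcal A}\{Y_i-\psi'(\tilde\eta(X_i))\}\chi_\cdot(X_i)\Big\|_{L^2(\mathcal N)}.
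$$
The screened test rejects if $\hat p\le\alpha$ or $Q_n>n^{-1/8}$. Define the projection distance from the model by
$$
\rho=\inf\big\|\mathbb E[\{Y-f(\langle\zeta,Z\rangle)\}\chi_\cdot(X)]\big\|_{L^2(\mathcal N)}.
$$
The infimum is over $\zeta\in\mathcal H$. For a known link $f=F$, and for an unknown link it is also over all bounded measurable $f$.

**Theorem 4.** *Under the conditions of Theorem 2, and under the local alternatives (10), $P(Q_n>n^{-1/8})\to0$.*

*Suppose instead that $\mathbb EY^2<\infty$ and $\rho>0$. Let the family $P_\eta$ used by the test satisfy Assumption 1. Assume either Assumption 2 (known link) or that $X$ is Gaussian (unknown link). Then the screened test rejects with probability tending to one.*

## 4. Numerical implementation

### 4.1. Resampling procedure

A pass needs only the Gram matrix $\Sigma_{ij}=\langle v(X_i),v(X_j)\rangle$ of the active observations in the block.

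**Algorithm 1. One pass.**

- **Step 1.** Fit the pilot to the current data in the other block, and compute $\Sigma$.
- **Step 2.** Draw a normal vector $\omega$ with means $\tilde\eta(X_i)$ and covariance $\Sigma$.
- **Step 3.** For each active $i$ in the prescribed order, carry out Steps 4 and 5.
- **Step 4.** For a binary response, set $y_i^*=1$ with log-odds $\omega_i+\Sigma_{ii}(y_i-1/2)$. For a normal response with unit variance, draw $y_i^*$ with mean $(\omega_i+\Sigma_{ii}y_i)/(1+\Sigma_{ii})$ and variance $1/(1+\Sigma_{ii})$.
- **Step 5.** Replace $\omega$ by $\omega+(y_i-y_i^*)\Sigma_{\cdot i}$, and $y_i$ by $y_i^*$.

The test uses $2B+2$ passes. After Step 2, each pass takes $O(n^2)$ operations.

### 4.2. Examples

**Example 1.** Let $X$ be square integrable, with independent principal component scores of uniformly bounded kurtosis. This covers both designs simulated by Chen et al. (2025), and (6) holds. Canonical links have $G(u)=u$. The probit link has $G(u)=\log\Phi(u)-\log\Phi(-u)$, and it satisfies Assumption 2 because $-1<(\log\Phi)''<0$. The slope may be discontinuous, and the eigenvalues may decay as slowly as $1/(j\log^2j)$.

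**Example 2.** Let $X$ be Brownian motion, let $Y$ be binary, and let $\beta_0\ne0$. Suppose that the log-odds are an unknown strictly increasing function of the index, with three bounded derivatives. Then Assumption 3 holds, and (5) gives a root-$n$ test of the single-index structure.

## 5. Discussion

In the settings above, one resampling procedure calibrates every statistic, although the slope is infinite dimensional and need not be smooth. The validity bound depends on the pilot only through $\Delta_1$ and $\Delta_2$. The power results follow from a single inequality, which applies to any working model.

There are several limitations. The convergence $\mathbb E\varepsilon_n\to0$ is proved for each fixed slope and can be slow, and we report no simulations. Poisson responses and unknown dispersion are not covered. The unknown-link results require a Gaussian predictor. Validity holds for all statistics, but power is computed only for weighted sums and for (5). Consistency against fixed alternatives is proved only with the screening step.

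## Appendix. Proofs

### A.1. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* The case $v(x)=0$ is immediate. Otherwise put $c=\|v(x)\|$ and $w=\langle v(x),W-\vartheta\rangle/c$, so that $w$ is standard normal. The step preserves $w+cy$ and the components of $W$ orthogonal to $v(x)$. Given these quantities, the conditional law of the response is proportional to
$$
\exp[-\{w-c(y^*-y)\}^2/2]\,P_{\tilde\eta(x)+\langle\vartheta,v(x)\rangle}(dy^*).
$$
This is (2). Thus $(Y,W)$ and $(Y^*,W^*)$ are conditionally i.i.d. ∎

*Proof of Theorem 1.* Condition on the predictors, and let $\pi$ be the law of the response vector. Fix also the responses outside $I_k$, and let $\vartheta$ attain $\Delta_k$.

Consider the modified input law in which the active responses in $I_k$ have parameters $\tilde\eta+\langle\vartheta,v\rangle$ and $W\sim N(\vartheta,I)$. By Lemma 1, each step is reversible for this law. Under it, the pair (input, output) of an increasing pass therefore has the same law as the pair (output, input) of a decreasing pass.

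We have $\mathrm{KL}(P_\eta,P_{\eta'})\le\bar V(\eta-\eta')^2/2$. Hence the divergence between the true and modified input laws is at most $\Delta_k^2/2$. By Pinsker's inequality, their total variation distance is at most $\Delta_k/2$. Apply this to both passes and average over the other block. This gives
$$
d_{TV}\{\pi(dy)K_k(y,dy'),\ \pi(dy')K_k^*(y',dy)\}\le\mathbb E\{\min(1,\Delta_k)\mid X_1,\dots,X_n\}. \tag{11}
$$

Two applications of (11) show that
$$
\pi(dy)K_1(y,dy')K_2(y',dy'')\quad\text{and}\quad\pi(dy'')K_2^*(y'',dy')K_1^*(y',dy)
$$
are within $\varepsilon_n$. Generating the copies from the hub $y''$ cannot increase this distance. Under the second law, the data and the copies are i.i.d. given the hub, so (4) is a valid $p$-value. ∎

### A.2. Proof of Proposition 1

Replace $W$ by $W-\vartheta$, and let $W_i$ be its value after step $i$. Write $P_x=P_{\eta(x)}$ and $\Lambda_w(W)=\exp(\langle w,W\rangle-\|w\|^2/2)$. At an active $x$, the law (2) is
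$$
N^{-1}\Lambda_{(y^*-y)v(x)}(W)\,P_x(dy^*),
$$
where $N$ is the normalizing constant. By Lemma 1 and induction,
$$
W_i\sim N(0,I),\qquad(X_i,Y_i^*)\overset d=(X,Y),\qquad W_i\text{ is independent of }(X_i,Y_i^*). \tag{12}
$$
Since $\psi''\le\bar V$, the centered laws $P_x$ are uniformly sub-Gaussian. In particular,
$$
\iint(y-y_1)^{2k+2}P_x(dy)P_x(dy_1)\le C^kk!,\qquad k\ge1. \tag{13}
$$

*Step 1: the coupling.* Given the input and all earlier draws, draw $Y_i'$ from $P_{X_i}$, maximally coupled with $Y_i^*$. We have $\int|\Lambda/N-1|\,dP_x\le2\int|\Lambda-1|\,dP_x$, and $\mathbb E|\Lambda_w(W)-1|\le\|w\|$ by Pinsker's inequality. Hence $P(Y_i^*\ne Y_i'\mid X_i)\le C\sigma$ on $\{g\ne0\}$. Both variables have law $P_{X_i}$ given $X_i$, so the Cauchy–Schwarz inequality gives
$$
\mathbb E\{(Y_i^*-Y_i')^2\mid X_i\}\le C\sqrt\sigma\quad\text{on }\{g\ne0\}. \tag{14}
$$

*Step 2: a corrected residual.* Define Hermite polynomials by $\Lambda_{tv}(W)=\sum_kt^kH_k(v,W)/k!$. They satisfy
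$$
\mathbb E\{H_k(v,W)H_l(v',W)\}=k!\,\langle v,v'\rangle^kI(k=l).
$$
With $c_k=1-k(k-1)/6$, put
$$
\begin{aligned}
\Psi(t,v,W)&=\Big(1-\frac{t^2}6\,\partial_t^2\Big)\Lambda_{tv}(W)=\sum_{k\ge0}\frac{c_kt^k}{k!}H_k(v,W)\\
&=\Lambda_{tv}(W)\Big[1-\frac{t^2}6\big\{\langle v,W-tv\rangle^2-\|v\|^2\big\}\Big].
\end{aligned}
$$
The factor $1/6$ is chosen so that $c_3=0$. On $\{g\ne0\}$ define
$$
D(x,y,W)=\int(y-y_1)\,\Psi\Big(\frac{y_1-y}2,v(x),W\Big)P_x(dy_1),
$$
and set $D=0$ elsewhere. The term $k=0$ is $y-\mu(x)$. Let $W\sim N(0,I)$ be independent of $(X,Y)$. By Jensen's inequality, orthogonality and (13), for small enough $\sigma_0$,
$$
\mathbb E[\{D(X,Y,W)-Y+\mu(X)\}^2\mid X]\le\sum_{k\ge1}c_k^2(C\sigma^2)^k\le C\sigma^2\quad\text{on }\{g\ne0\}. \tag{15}
$$

We claim that $D(x,Y^*,W^*)$ has mean zero given $(x,y,W)$. Put $t=(y_1-y^*)/2$ and $u=(y^*+y_1)/2-y$. Then
$$
\Lambda_{(y^*-y)v}(W)\,\Lambda_{tv}(W^*)=\Lambda_{uv}(W),\qquad W^*-tv=W-uv .
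$$
The conditional mean is therefore
$$
N^{-1}\iint(y^*-y_1)\Lambda_{uv}(W)\Big[1-\frac{t^2}6\big\{\langle v,W-uv\rangle^2-\|v\|^2\big\}\Big]P_x(dy^*)P_x(dy_1).
$$
The integral converges absolutely, because $\Lambda_{uv}(W)$ is bounded in $u$ and the other factors are polynomials. The integrand changes sign when $y^*$ and $y_1$ are interchanged, so the integral is zero.

*Step 3: the mean given $W$.* Let $r(W)=\mathbb E\{g(X)D(X,Y,W)\mid W\}$. Then
$$
r(W)=\sum_k\frac{c_k}{k!}\,\mathbb E_X\{g\,m_kH_k(v,W)\},\qquad m_k(x)=-2^{-k}\iint(y_1-y)^{k+1}P_x(dy)P_x(dy_1).
$$
By symmetry $m_k=0$ for even $k$. Also $m_1=-V$, $c_3=0$, and $m_k^2\le C^kk!$ by (13). The $k$th term has squared norm
$$
\frac{c_k^2}{k!}\,\mathbb E\{(gm_k)(X_1)\,(gm_k)(X_2)\,\langle v(X_1),v(X_2)\rangle^k\}.
$$
For $k\ge5$, bound all but five factors of the inner product by $\sigma^2$. Summing over $k$ gives
$$
\mathbb Er^2\le\|\mathbb E(Vgv)\|^2+C\,\mathbb E\{|g(X_1)g(X_2)|\,|\langle v(X_1),v(X_2)\rangle|^5\}. \tag{16}
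$$

*Step 4: two martingales.* With $D_i=D(X_i,Y_i^*,W_i)$, write
$$
g(X_i)(Y_i^*-Y_i')=\xi_i^++\xi_i^--r(W_i),
$$
where
$$
\xi_i^+=g(X_i)\{D_i-Y_i'+\mu(X_i)\},\qquad\xi_i^-=g(X_i)\{Y_i^*-\mu(X_i)-D_i\}+r(W_i).
$$
By Step 2, the $\xi_i^+$ are martingale differences. By (12), (14) and (15), their variances are at most $C\sqrt\sigma\,\mathbb Eg^2$.

By (12), $\mathbb E(\xi_i^-\mid W_i)=0$. For $j>i$, the variable $\xi_j^-$ is a function of $W_i$ and of later observations and random draws. The latter are independent of $(X_i,Y_i^*,W_i)$. Hence the $\xi_i^-$ are uncorrelated, and (15) bounds their variances by $C\sigma^2\mathbb Eg^2$.

Finally, $\mathbb E\{m^{-1/2}\sum_ir(W_i)\}^2\le m\,\mathbb Er^2$. Together with (16), these bounds prove (3). ∎

### A.3. Proof of Lemma 2

By (6) and the Cauchy–Schwarz inequality, every $\ell=\langle\zeta,Z\rangle$ satisfies
$$
\mathbb E(\ell^2I_{\mathcal G})\ge\tfrac12\mathbb E\ell^2\quad\text{whenever }P(\mathcal G^c)\le1/(4M). \tag{17}
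$$
Put $\Gamma_\lambda=\Gamma+\lambda$ and $d=\operatorname{tr}(\Gamma\Gamma_\lambda^{-1})$. Then $\lambda d\le r_n^2$, so $d=o(\sqrt n)$. Applying (6) to coordinates gives $\mathbb E\|\Gamma_\lambda^{-1/2}Z\|^4\le Md^2$.

For a fixed weight $0<w(Z)\le1$, let $\hat\Gamma_w=m^{-1}\sum_iw(Z_i)Z_i\otimes Z_i$. Then
$$
\mathbb E\|\Gamma_\lambda^{-1/2}(\hat\Gamma_w-\mathbb E\hat\Gamma_w)\Gamma_\lambda^{-1/2}\|_{HS}^2\le Md^2/m\to0 .
$$
By (17), $\mathbb E\hat\Gamma_w$ dominates a positive multiple of $\Gamma$. Thus $\hat\Gamma_w+\lambda\succeq c\Gamma_\lambda$ with probability tending to one. The case $w=1$ gives, with probability tending to one,
$$
\tfrac12\Gamma_\lambda\preceq\hat\Gamma+\lambda\preceq2\Gamma_\lambda,\qquad\|A^{1/2}\Gamma A^{1/2}\|\le2\lambda,\qquad\tau:=\operatorname{tr}(A\Gamma)\le2\lambda d\to0. \tag{18}
$$
These facts use only the conditions on $X$.

In both settings, $e=Y-F_0(U)$ satisfies $\mathbb E(eZ)=0$ and $\mathbb Ee^4<\infty$. Hence $\xi=m^{-1}\sum_ie_iZ_i-\lambda\theta$ satisfies
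$$
\mathbb E\|\Gamma_\lambda^{-1/2}\xi\|^2\le Cd/m+\lambda^2\langle\theta,\Gamma_\lambda^{-1}\theta\rangle\le C\lambda r_n^2 .
$$
Let $\zeta=\tilde\theta-\theta$ before rescaling. The function
$$
t\mapsto\frac1m\sum_i\{F_0(U_i+t\langle\zeta,Z_i\rangle)-F_0(U_i)\}\langle\zeta,Z_i\rangle+\lambda t\|\zeta\|^2
$$
is nondecreasing, and by (7) it equals $\langle\xi,\zeta\rangle$ at $t=1$. Take $t=1/\max(1,\|\zeta\|)$, $\zeta_1=t\zeta$, and
$$
w(Z)=\min\Big\{1,\ \min_{|u|\le\|Z\|}F_0'(U+u)\Big\}.
$$
The mean value theorem gives $\langle\zeta_1,(\hat\Gamma_w+\lambda)\zeta_1\rangle\le\langle\xi,\zeta_1\rangle$. Therefore $\langle\zeta_1,\Gamma_\lambda\zeta_1\rangle=O_P(\lambda r_n^2)$. In particular $\|\zeta_1\|=o_P(1)$. So with probability tending to one, $\zeta_1=\zeta$ and no rescaling occurs. Dividing by $\lambda$ proves the lemma. ∎

### A.4. Properties of the pilots

In this subsection, expectations are over new predictors with the pilot fixed. All objects constructed here depend only on the pilot and the true distribution.

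**Lemma 3.** *Under the conditions of Theorem 2, the following hold.*

*(a) There is $\vartheta_n$ with $\|\vartheta_n\|=o_P(1)$ such that the function $\eta^\circ$, equal to $\tilde\eta+\langle\vartheta_n,v\rangle$ on $\mathcal A$ and to $\eta$ elsewhere, satisfies $n\|\eta^\circ-\eta\|_2^2=o_P(1)$. Also $\|(\tilde\eta-\eta)I_{\mathcal A}\|_2=o_P(n^{-1/4})$.*

*(b) For each $g$ of the form (8), there is $w_n$ with $\|w_n\|=o_P(\sqrt n)$ and $\|g-\langle w_n,v\rangle\|_2=o_P(1)$.*

*(c) Put $V^\circ=\psi''(\eta^\circ)$. For each $g\perp\mathcal T$ and $\epsilon>0$, there is $g_n$ with $\|g_n-g\|_V\le\epsilon+o_P(1)$ and $\|g_n\|_2=O_P(1)$. It vanishes outside $\mathcal A\cap\{\|v\|\le\sigma_n\}$ for some $\sigma_n=o_P(1)$, and*
$$
\mathbb E(V^\circ g_nv)=0,\qquad n\,\mathbb E\{|g_n(X_1)g_n(X_2)|\,|\langle v(X_1),v(X_2)\rangle|^5\}=o_P(1).
$$

*Proof of (a).* By (18), with probability tending to one,
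$$
\|A^{-1/2}\zeta\|^2\le2\|\zeta\|^2+2\sqrt n\,\|\langle\zeta,Z\rangle\|_2^2\quad\text{for all }\zeta. \tag{19}
$$

For a known link, take $\vartheta_n=A^{-1/2}(\theta-\tilde\theta)$. Its norm is $O_P(r_n)$ by Lemma 2. Taylor's theorem gives $|\eta^\circ-\eta|\le C(\tilde U-U)^2$, so $n\|\eta^\circ-\eta\|_2^2=O_P(r_n^4)$ by (6). The last assertion follows from (6) and
$$
|\tilde\eta-\eta|\le C(1+|U|)|\tilde U-U|+C(\tilde U-U)^2 .
$$

For an unknown link, regress $U$ on $\tilde U$:
$$
U=\rho_0+\rho_1\tilde U+\ell_0,\qquad\ell_0=\langle\zeta_n,Z\rangle,\qquad\zeta_n=\theta-\rho_1\tilde\theta-(\rho_0,0).
$$
Here $\ell_0$ is centered Gaussian and independent of $\tilde U$. By Lemma 2, the quantities $\rho_0$, $\rho_1-1$ and $\|\ell_0\|_2$ are $o_P(n^{-1/4})$, and $\|\zeta_n\|=o_P(1)$. Hence $\|A^{-1/2}\zeta_n\|=o_P(1)$ by (19).

Put $G_1(t)=G(\rho_0+\rho_1t)$. The function $F=\psi'\circ G$ has three bounded derivatives, since the cumulants $\psi'',\psi''',\psi''''$ are bounded. The same is then true of
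$$
F_n(t)=\mathbb E(Y\mid\tilde U=t)=\mathbb EF(\rho_0+\rho_1t+\ell_0).
$$
Since $\mathbb E\ell_0=0$, the functions $F_n$ and $F_n'$ differ uniformly from $\psi'\circ G_1$ and its derivative by $O(\mathbb E\ell_0^2)=o_P(n^{-1/2})$.

The local fits use observations independent of $\tilde\theta$, and $Y-F_n(\tilde U)$ is uniformly sub-Gaussian given $\tilde U$. On each fitting window, the density of $\tilde U$ is at least $n^{-o(1)}$ and is constant up to a factor $1+o(1)$. By Bernstein's inequality and a union bound, with probability tending to one every window contains at least $n^{6/7-o(1)}$ points, and its rescaled design matrix is close to that of the uniform law. The Taylor remainder on a window is $O(n^{-3/7})$.

A sub-Gaussian union bound now shows that $\hat F_j$ and $\hat F'_j$ have errors at most $n^{-3/7+o(1)}$ and $n^{-2/7+o(1)}$, uniformly in $j$. Moreover $|G_1(t_j)|\le CL_n$, and Assumption 1 gives $\psi''(u)\ge\psi''(0)e^{-C_0|u|}$. Inverting $\psi'$ therefore costs only a factor $n^{o(1)}$. With probability tending to one,
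$$
\max_j|\hat G_j-G_1(t_j)|\le n^{-3/7+o(1)},\qquad\max_j|\hat G_j'-G_1'(t_j)|\le n^{-2/7+o(1)}. \tag{20}
$$

Take
$$
\vartheta_n=\Big(A^{-1/2}\zeta_n,\ n^{1/8}\big(G_1(t_j)-\hat G_j,\ h\{G_1'(t_j)-\hat G_j'\}\big)_j\Big).
$$
Its second component has squared norm at most $n^{1/4+2/7-6/7+o(1)}\to0$. For $\tilde U\in J_j$,
$$
\begin{aligned}
\eta^\circ&=G_1(t_j)+G_1'(t_j)(\tilde U-t_j)+\hat G_j'\ell_0,\\
\eta&=G_1(\tilde U)+G'(\rho_0+\rho_1\tilde U)\ell_0+O(\ell_0^2).
\end{aligned}
$$
By (20), $|\eta^\circ-\eta|\le Ch^2+o_P(n^{-1/4})|\ell_0|+C\ell_0^2$, which has $L^2$ norm $o_P(n^{-1/2})$. Also $|\tilde\eta-\eta|\le n^{-3/7+o(1)}+C|\ell_0|$ on $\mathcal A$. This proves (a).

In both settings we also have $P(\mathcal A^c)=o_P(1)$ and
$$
\sup_{\mathcal A}\big\{|\tilde\eta-G(\tilde U)|+|s-G'(\tilde U)|\big\}=o_P(1). \tag{21}
$$

*Proof of (b).* Take $w_n=A^{-1/2}\zeta$. For an unknown link, append the coordinates $n^{1/8}(k(t_j),0)_j$. Then $\|w_n\|^2=O_P(n^{1/2}+n^{1/4}/h)=o_P(n)$. The approximation follows from (21), Lemma 2, (6), and the Lipschitz continuity of $G'$ and $k$.

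*Proof of (c).* Fix a large $L$. For a known link, let
$$
\mathcal G=\{\|Z\|\le L,\ \|A^{1/2}Z\|^2\le\sqrt\tau\}.
$$
For an unknown link, let $Z^\circ=Z-\mathbb E(Z\mid\tilde U)$, which is centered Gaussian and independent of $\tilde U$. Set
$$
\mathcal G'=\{\|A^{1/2}Z^\circ\|^2\le\sqrt\tau\},\qquad\mathcal G=\{|\tilde U|\le L\}\cap\mathcal G'.
$$
For large $n$, $\mathcal G\subset\mathcal A$. By Markov's inequality, the constraint involving $\tau$ fails with probability at most $\sqrt\tau$. So for each fixed square-integrable $f$,
$$
\|fI_{\mathcal G^c}\|_2\le\epsilon_L(f)+o_P(1),\qquad\text{where }\epsilon_L(f)\to0\text{ as }L\to\infty. \tag{22}
$$

In the second setting, $A^{1/2}\mathbb E(Z\mid\tilde U)$ is affine in $\tilde U$ and has mean square at most $\tau$. Hence in both settings $\sup_{\mathcal G}\|A^{1/2}Z\|=o_P(1)$. We also have $|\tilde U-U|\le\|A^{-1/2}(\tilde\theta-\theta)\|\,\|A^{1/2}Z\|$. With (21), this shows that uniformly on $\mathcal G$,
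$$
\|v\|=o_P(1),\qquad s-G'(U)=o_P(1),\qquad V^\circ/V=1+o_P(1). \tag{23}
$$
On $\mathcal G$, the index $U$ is bounded and $V$ is bounded away from zero, by constants depending on $L$.

Put $f=Vg$, which is square integrable. Let $p_n$ be the projection of $I_{\mathcal G}f/V^\circ$, in $L^2_{V^\circ}$, on the closure of $\{I_{\mathcal G}\langle w,v\rangle\}$. Define $g_n=I_{\mathcal G}f/V^\circ-p_n$. Then $g_n$ vanishes outside $\mathcal G$, $\mathbb E(V^\circ g_nv)=0$, and $\|g_n\|_2=O_P(1)$. Moreover,
$$
\|p_n\|_{V^\circ}=\sup_{\varphi=\langle w,v\rangle}\frac{|\mathbb E(I_{\mathcal G}f\varphi)|}{\|I_{\mathcal G}\varphi\|_{V^\circ}}. \tag{24}
$$
On $\mathcal G$ we can write $\varphi=s\ell+k(\tilde U)$. For a known link, $\ell$ is linear in $Z$ and $k=0$. For an unknown link, $\ell$ is linear in $Z^\circ$ and hence in $Z$, and $k$ is a function that we take to vanish outside $[-L,L]$.

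We claim that, with probability tending to one and for all $\varphi$,
$$
\|I_{\mathcal G}\varphi\|_{V^\circ}^2\ge c\|\ell\|_2^2+c_L\|k(\tilde U)\|_2^2, \tag{25}
$$
where $c>0$ does not depend on $L$ once $L$ is large.

For a known link, choose $L_0$ with $P(\|Z\|>L_0)\le1/(8M)$. On $\mathcal G\cap\{\|Z\|\le L_0\}$, the weight $V^\circ s^2$ is bounded below, so (17) gives (25).

For an unknown link, replace $V^\circ$ by $\psi''(G(\tilde U))$, at the cost of a factor $1+o_P(1)$. The cross term then vanishes, because $Z^\circ$ is independent of $\tilde U$ and $\mathcal G'$ is symmetric. Now (25) follows from (17) applied to $\mathcal G'$ and the fact that $G'$ is continuous and not identically zero.

We next bound the numerator of (24). Since $g\perp\mathcal T$, we have $\mathbb E\{fG'(U)\ell\}=0$. By Hölder's inequality, (6), (23) and $\mathbb EG'(U)^4<\infty$,
$$
|\mathbb E(I_{\mathcal G}fs\ell)|=\big|\mathbb E[f\{I_{\mathcal G}s-G'(U)\}\ell]\big|\le\{C\|fI_{\mathcal G^c}\|_2+o_P(1)\}\|\ell\|_2 .
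$$

For an unknown link we also have $\mathbb E(f\mid U)=0$. The operators $\mathbb E(\cdot\mid\tilde U)$ converge strongly in $L^2$, in probability, to $\mathbb E(\cdot\mid U)$. Indeed, this is explicit for the functions $\exp\langle\zeta,Z\rangle$, whose span is dense, and the operators are contractions. Therefore
$$
|\mathbb E\{I_{\mathcal G}fk(\tilde U)\}|\le\big\{\|\mathbb E(f\mid\tilde U)\|_2+\|fI_{(\mathcal G')^c}\|_2\big\}\|k(\tilde U)\|_2=o_P(1)\,\|k(\tilde U)\|_2 .
$$
With (24) and (25), these bounds give $\|p_n\|_{V^\circ}\le C\epsilon_L(f)+o_P(1)$, where $C$ does not depend on $L$. Apply (22) also to $\sqrt Vg$ and use (23). For large $L$ we obtain $\|g_n-g\|_V\le\epsilon+o_P(1)$.

Finally, on $\mathcal G\times\mathcal G$,
$$
|\langle v(X_1),v(X_2)\rangle|\le C_L|\langle Z_1,AZ_2\rangle|+2n^{-1/4},\qquad|\langle Z_1,AZ_2\rangle|=o_P(1).
$$
By (6) and (18), uniformly over $z=(1,x)$ with $x\in\mathcal G$,
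$$
\mathbb E\langle z,AZ\rangle^4\le M\langle z,A\Gamma Az\rangle^2\le4M\lambda^2\|A^{1/2}z\|^4=o_P(n^{-1}).
$$
Thus $\sup_{x\in\mathcal G}\mathbb E\{I_{\mathcal G}|\langle v(x),v(X)\rangle|^5\}=o_P(n^{-1})$. The inequality $2|g_n(X_1)g_n(X_2)|\le g_n(X_1)^2+g_n(X_2)^2$ completes the proof. ∎

### A.5. Proof of Theorem 2

The block is independent of its pilot. Part (a) therefore follows from Lemma 3(a), the rates in its proof, and Markov's inequality.

For (b), first consider one pass, in either direction, applied to data with the true law. Condition on the pilot. In the *working experiment*, the block has natural parameter $\eta^\circ$ and $W\sim N(\vartheta_n,I)$. By Lemma 3(a) and Pinsker's inequality, its input law is within $o_P(1)$ of the true one in total variation.

In both experiments, use Step 1 of A.2 to draw auxiliary responses $Y_i^\circ$ with laws $P_{\eta^\circ(X_i)}$. Given the predictors and the pilot, couple the vector $Y^\circ$ maximally to a vector $Y'$ with independent components of laws $P_{\eta(X_i)}$. Then $P(Y^\circ\ne Y')\to0$. Whatever the input responses are, $Y'$ has exactly this conditional law.

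In the working experiment the output has the same law as the input. Hence in the true experiment each of $Y$, $Y^*$ and $Y'$, jointly with the predictors, is within $o_P(1)$ of the true law. Restrict $S_n$ to the block. For any of these vectors $y$, and any function $f$ determined by the pilot, Chebyshev's inequality gives
$$
P\{|S_n(f,y)|>t\mid\text{pilot}\}\le\|f\|_V^2/t^2+o_P(1). \tag{26}
$$

Let $g$ have the form (8), and take $w_n$ from Lemma 3(b). The updates telescope:
$$
\sum_i\langle w_n,v(X_i)\rangle(Y_i-Y_i^*)=\langle w_n,W_{\rm end}-W_{\rm start}\rangle .
$$
In the working experiment the right side has $L^2$ norm at most $2\|w_n\|=o_P(\sqrt n)$. By (26) and density,
$$
S_n(g,Y^*)-S_n(g,Y)=o_P(1)\quad\text{for all }g\in\mathcal T. \tag{27}
$$

Now let $g\perp\mathcal T$, and take $g_n$ from Lemma 3(c). Proposition 1, applied in the working experiment, gives $S_n(g_n,Y^*)-S_n(g_n,Y^\circ)=o_P(1)$. Transfer this to the true experiment, apply (26) to $g-g_n$, and let $\epsilon\to0$. This yields
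$$
S_n(g,Y^*)-S_n(g,Y')=o_P(1)\quad\text{for all }g\perp\mathcal T. \tag{28}
$$

Four passes lead from $Y^{(0)}$ to $Y^{(b)}$. By (11) and part (a), the input of each is within $o(1)$ of the true law in total variation. So (27) and (28) hold for each pass. Apply (27) to $\Pi g$ in all four passes, and (28) to $g^\perp$ in the last two. Let $Y'^{(b)}$ consist of the auxiliary responses of those last two passes. This proves (9). Each auxiliary vector has the true conditional law given everything generated before its pass, which gives the stated independence. ∎

### A.6. Proof of Theorem 3

Since $\psi''$ is bounded and continuous, (10) implies
$$
n\{\psi(\eta_n)-\psi(\eta)-\psi'(\eta)(\eta_n-\eta)\}\to Va^2/2\quad\text{in }L^1 .
$$
The log-likelihood ratio is therefore
$$
S_n(a,Y^{(0)})-\tfrac12\|a\|_V^2+o_P(1). \tag{29}
$$
Generate the copies and auxiliary vectors by the same Markov kernel under both laws. The ratio is then unchanged, and (9) persists by contiguity.

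By Le Cam's third lemma (van der Vaart, 1998, Chapter 6), the variables
$$
S_n(g,Y^{(b)})-S_n(\Pi g,Y^{(0)}),\qquad b=0,\dots,B,
$$
converge to independent normals with variance $\|g^\perp\|_V^2$. The mean is $\langle g^\perp,a\rangle_V$ for $b=0$ and zero otherwise. The convergence is joint over finitely many $g$. As $B\to\infty$, the limiting $p$-value converges to the centered normal tail probability at the value for $b=0$. This proves (b).

For (a), expand $\chi_\cdot(X)$ in an orthonormal basis of $L^2(\mathcal N)$, with coordinates $\chi_j(X)$. Then $\sum_j\|\chi_j\|_V^2<\infty$. Under the null, each copy is within $o(1)$ of the true law. So the coordinates $j>J$ are negligible in probability as $n\to\infty$ and then $J\to\infty$. By contiguity this also holds under (10). Consequently,
$$
(T_n^{(b)})_{b\le B}\ \overset d\longrightarrow\ \big(\|\mathbb G_b+\delta I(b=0)-\bar{\mathbb G}\|^2\big)_{b\le B}.
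$$
Here the $\mathbb G_b$ are independent copies of $\mathbb G$, and $\bar{\mathbb G}$ is the average of the $\mathbb G_b+\delta I(b=0)$. As $B\to\infty$, $\bar{\mathbb G}\to0$. If $\mathbb G\ne0$, the laws of $\|\mathbb G\|^2$ and $\|\mathbb G+\delta\|^2$ are continuous. The portmanteau theorem and the law of large numbers then give the stated power.

We show next that $\mathbb E\{f(X)\chi_\cdot(X)\}=0$ forces $f=0$ for integrable $f$. With $u=Z/\|Z\|$, the kernel in (5) is
$$
\frac14+\frac1{2\pi}\arcsin\langle u_1,u_2\rangle .
$$
All odd coefficients of the arcsine series are positive, so $\mathbb E(fu^{\otimes k})=0$ for every odd $k$. Hence $\mathbb E(f\sin\langle\zeta,u\rangle)=0$ for all $\zeta$, and the image of the signed measure $f\,dP$ under $u$ is symmetric. That image lives on the open hemisphere with positive first coordinate, so it is zero. Since $u$ determines $X$, we get $f=0$.

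It follows that $\delta\ne0$ exactly when $a^\perp\ne0$, and that $\mathcal T\ne L^2_V$ implies $\mathbb G\ne0$. In an eigenbasis of the covariance of $\mathbb G$, adding $\delta$ makes each independent squared coordinate stochastically larger. If $\delta\ne0$, this is strict for at least one coordinate, so the power exceeds $\alpha$.

For (c), each of the stated null sequences satisfies (10) with a direction $a_0$ of the form (8). By (29) and Le Cam's third lemma, under that sequence the log-likelihood ratio of the alternative converges to
$$
N\big(-\tfrac12\|a-a_0\|_V^2,\ \|a-a_0\|_V^2\big).
$$
The Neyman–Pearson lemma bounds the asymptotic power by $\Phi(\|a-a_0\|_V-z_\alpha)$. Take the infimum over $a_0$. ∎

### A.7. Proof of Theorem 4

The truncations in Section 2.2 give $\mathbb E[\{Y-\psi'(\tilde\eta)\}^2I_{\mathcal A}]=O(\log^4n)$ for every pilot. Hence $Q_n$ is within $O_P(n^{-1/2}\log^2n)$ of
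$$
\bar Q_n=\big\|\mathbb E[\{Y-\psi'(\tilde\eta)\}I_{\mathcal A}\,\chi_\cdot(X)]\big\|_{L^2(\mathcal N)} .
$$
Under the null, $\bar Q_n=o_P(n^{-1/4})$ by Lemma 3(a). This proves the first claim under the null, and contiguity extends it to (10).

Now let $\rho>0$. For a known link, $\bar Q_n\ge\rho$ by definition. For an unknown link, $\psi'(\tilde\eta)I_{\mathcal A}$ is a bounded function of $\tilde U$, so $\bar Q_n\ge\rho-\mathbb E(|Y|I_{\mathcal A^c})$. By (7) and (18), with probability tending to one,
$$
\|\tilde U\|_2^2\le2\langle\tilde\theta,(\hat\Gamma+\lambda)\tilde\theta\rangle\le\frac2m\sum_iY_i^2=O_P(1).
$$
Thus $P(\mathcal A^c)=O_P(L_n^{-2})$. In both cases $Q_n\ge\rho-o_P(1)$, and the screened test rejects with probability tending to one. ∎
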